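\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\hK}{\widehat K}
\newcommand{\hR}{\widehat R}
\DeclareMathOperator{\tr}{Trace}

\begin{document}
\title{An Elementary Analysis of Low-Dimensional Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the generalization bound of Jain, Mason and Nowak for learning a metric from triplet comparisons. The proof has three steps: 1) a single $3\times3$ matrix yields all the moment estimates; 2) the Cauchy--Schwarz inequality, applied to functions of few samples, replaces the matrix Bernstein inequality; 3) a deterministic bound handles small sample sizes and removes one term from the result. The only outside tools are three standard scalar inequalities. We also show that the printed statement needs two small corrections, an absolute value in a constraint and a larger constant in the confidence term, and we give a brief derivation of the accompanying identification bound.
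\end{abstract}

\section{Metric Learning from Triplets}

This paper concerns the number of comparisons needed to learn a metric. There are $n$ items with known features $x_1,\dots,x_n\in\R^p$, and we receive $m$ noisy answers to questions of the form ``is item $i$ closer to item $j$ or to item $k$?'' The task is to find a positive semidefinite (psd) matrix $K$ whose squared distances
\[
d_K(x_i,x_j):=(x_i-x_j)^TK(x_i-x_j)
\]
predict further answers. Low rank is encouraged by a bound $\lambda$ on the nuclear norm of $K$. The main theorem of Jain, Mason and Nowak \cite[Theorem 2.1]{JMN} bounds the excess risk of empirical risk minimization by a multiple of
\[
\lambda\sqrt{\frac{\|XX^T\|}{n}\cdot\frac{\log p}{m}},\qquad X=[x_1,\dots,x_n],
\]
plus lower order and confidence terms. The difficulty lies in the factor $\|XX^T\|/n$. It is of order $1/p$ for isotropic features, and it is the reason that roughly $dp$ comparisons suffice for a metric of rank $d$. We make three contributions.

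\begin{enumerate}
\item We prove the theorem with its original leading constant and without its lower order term. No matrix concentration theorem is quoted. All of the matrix analysis is in Lemmas~\ref{lem:triplet} and~\ref{lem:sum}, whose complete proofs take less than a page together.
\item We correct the statement. The proof in \cite{JMN} expresses the confidence term through the oscillation $\beta$ of the loss, and we obtain that term with the same constant. The estimate of $\beta$ that is then substituted in \cite{JMN} does not always hold, and we give a three-point counterexample to the resulting inequality.
\item We derive the identification bound \cite[Theorem 2.7]{JMN} from one sum-of-squares identity.
\end{enumerate}
The minimax lower bound in \cite{JMN} is a separate result, which we do not revisit.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{JMN} extends the analysis of ordinal embedding, the case $X=I$, by Jain, Jamieson and Nowak \cite{JJN}. Bounded differences, symmetrization and contraction reduce the problem to the norm of a random matrix, and we keep this reduction. The norm is then bounded by the matrix Bernstein inequality, which is proved in \cite{Tropp} from Lieb's concavity theorem. Its variance parameter is estimated by applying Gershgorin's theorem to an entrywise formula for a sum over all triplets. The derivation of that formula is left out of \cite{JMN} because of its length. We need none of these later steps.

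Subsequent papers treat related models, and we know of none that simplifies this proof. The bounds for hyperbolic embedding in \cite{Suzuki} also use matrix Bernstein. Canal et al.\ \cite{Canal} learn a metric together with user preferences. Their bounds retain a lower order term, but already have the two-sided constraint and the confidence constant used below. The kernel bounds of Tatli et al.\ \cite{Tatli} do not contain the factor $\|XX^T\|/n$.

Our ingredients have the following sources. The $3\times3$ matrix in Lemma~\ref{lem:triplet} is the nonzero block of the triplet operator of \cite{JJN,JMN}. The saving comes from bounding each triplet before averaging. Lemma~\ref{lem:sum} is, up to constants, a known inequality. Bounds of this kind can also be obtained from the Golden--Thompson inequality \cite{AW,Oliveira}, or from a matrix Khintchine inequality followed by a second estimate for a random sum of squares \cite{Mackey,TroppElem}. We instead view the random matrix as a multiplication operator on functions of low degree. This method is developed for Gaussian series by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock}, who also announce Bernstein-type extensions, and it is used for sparse embeddings by Heidary \cite{Heidary}. We claim no credit for the method. Our version of it needs only the orthogonal decomposition of Hoeffding and of Efron and Stein \cite{Hoeffding,ES}, with no Fock space or commutation relations.

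\section{The Learning Problem}

Let $n\ge3$, and let $\T$ be the set of triplets $t=(i,j,k)$ of distinct indices in $\{1,\dots,n\}$ with $j<k$. An observation is a pair $(t,y)$, where $t$ is uniform on $\T$ and the label $y\in\{\pm1\}$ has an arbitrary distribution given $t$. The sample consists of $m$ independent observations $(t_s,y_s)$. (In \cite{JMN}, $m$ is written $|\mathcal S|$.)

\subsection{Definitions and Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\tr(A^TB)$, and $A\preceq B$ when $B-A$ is psd. Logarithms are natural, and
\[
\sigma^2:=\|XX^T\|/n .
\]
For $t=(i,j,k)$ let
\[
M_t:=(x_i-x_j)(x_i-x_j)^T-(x_i-x_k)(x_i-x_k)^T,
\]
so that $\langle M_t,K\rangle=d_K(x_i,x_j)-d_K(x_i,x_k)$. The nuclear norm of a psd matrix is its trace, and the constraint set is
\[
\K_{\lambda,\gamma}:=\Big\{K\succeq0:\ \tr K\le\lambda,\ \max_{t\in\T}|\langle M_t,K\rangle|\le\gamma\Big\}.
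\]

The loss of $K$ on an observation is $\ell_K(t,y):=\ell(y,\langle M_t,K\rangle)$. We call $\ell$ \emph{$L$-Lipschitz} if it is so in its second argument. This includes the margin losses $\ell(y\langle M_t,K\rangle)$ of \cite{JMN}. The true and empirical risks are
\[
R(K):=\E\,\ell_K(t,y),\qquad \hR(K):=\frac1m\sum_{s=1}^m\ell_K(t_s,y_s),
\]
and $K^*$ and $\hK$ are any minimizers of $R$ and $\hR$ over the constraint set. The \emph{oscillation} $\beta$ is the maximum of $|\ell_K(t,y)-\ell_K(t',y')|$ over $K$ in that set and all pairs of observations. For $\K_{\lambda,\gamma}$ and a margin loss, $\beta\le2L\gamma$.

\subsection{Sample Complexity of Prediction}

\begin{theorem}\label{thm:main}
Let $\lambda,\gamma>0$ and $0<\delta<1$. Suppose that $\|x_i\|\le1$ for all $i$ and that $\ell$ is $L$-Lipschitz. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(\hK)-R(K^*)\le 4L\sqrt{\frac{140\lambda^2\sigma^2\log p}{m}}+\sqrt{\frac{8L^2\gamma^2\log(2/\delta)}{m}} .
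\end{equation}
If $p\ge2$, the last term may be replaced by $\sqrt{2\beta^2\log(1/\delta)/m}$. In that form the bound holds for every nonempty closed constraint set of psd matrices with trace at most $\lambda$.
\end{theorem}

The proof, in Section~\ref{sec:proofs}, rests on two lemmas. The first contains everything that we use about triplets.

\begin{lemma}\label{lem:triplet}
Let $a=3\sqrt3$ and suppose that $\|x_i\|\le1$ for all $i$. For $t$ uniform on $\T$ and any fixed $K\succeq0$,
\[
\|M_t\|\le a,\qquad \E M_t^2\preceq a^2\sigma^2I,\qquad \E|\langle M_t,K\rangle|\le a\sigma^2\tr K .
\]
\end{lemma}
\begin{proof}
We have $M_t=YJY^T$, where
\[
Y=[x_i,x_j,x_k],\qquad J=\begin{pmatrix}0&-1&1\\-1&1&0\\1&0&-1\end{pmatrix}.
\]
Here $\|Y\|^2\le3$, and $\|J\|=\sqrt3$ because $J^2=3I-\mathbf 1\mathbf 1^T$. Therefore
\[
\|M_t\|\le3\sqrt3,\qquad M_t^2=Y(JY^TYJ)Y^T\preceq9\,YY^T,\qquad \pm M_t\preceq\sqrt3\,YY^T .
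\]
Each item belongs to $t$ with probability $3/n$, so $\E\,YY^T=\frac3nXX^T\preceq3\sigma^2I$. The claims follow.
\end{proof}

The second lemma bounds the norm of an independent sum. Its proof uses the fact that each term in the $q$th power of the sum involves at most $q$ of the summands.

\begin{lemma}\label{lem:sum}
Let $Z_1,\dots,Z_m$ be independent symmetric $p\times p$ random matrices, each taking finitely many values, with $\E Z_s=0$, $\|Z_s\|\le1$ and $\E Z_s^2\preceq\sigma^2I$. For every integer $q\ge1$,
\[
\E\Big\|\sum_{s=1}^mZ_s\Big\|\le p^{1/(2q)}\big(2\sigma\sqrt{mq}+q\big).
\]
\end{lemma}

\noindent{\bf The Printed Statement.} The bound printed in \cite[Theorem 2.1]{JMN} is
\begin{equation}\label{eq:printed}
4L\left(\sqrt{\frac{140\lambda^2\sigma^2\log p}{m}}+\frac{2\log p}{m}\right)+\sqrt{\frac{2L^2\gamma^2\log(2/\delta)}{m}},
\end{equation}
and the constraint is written there as $\max_t\langle M_t,K\rangle\le\gamma$, without an absolute value. The last term of \eqref{eq:printed} is obtained from $\sqrt{2\beta^2\log(2/\delta)/m}$ by asserting that $\beta\le L\gamma$.

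Whenever this assertion is true and $p\ge2$, Theorem~\ref{thm:main} gives \eqref{eq:printed}, for either form of the constraint and with the term $2\log p/m$ deleted. An example is the logistic loss on $\K_{\lambda,\gamma}$, for which $L=1$ and $\beta\le\log\frac{1+e^{\gamma}}{1+e^{-\gamma}}=\gamma$. In general, however, \eqref{eq:printed} is false.

\begin{proposition}\label{prop:example}
Let $x_1=0$, $x_2=e_1$, $x_3=e_2$ in $\R^2$, and take $\gamma=1$, $\lambda\ge3$ and $\ell(y,w)=1-yw$. There is a label distribution such that, for infinitely many $m$, the following hold with probability greater than $(4/5)^m$:
\begin{enumerate}
\item[(a)] over $\K_{\lambda,\gamma}$, where $\ell$ equals the hinge loss, $R(\hK)-R(K^*)\ge4/5$;
\item[(b)] over the set defined without the absolute value, $R(\hK)-R(K^*)\ge2(1+\lambda)/5$.
\end{enumerate}
\end{proposition}

With $\delta=(4/5)^m$, the bound \eqref{eq:printed} tends to $\sqrt{2\log(5/4)}<0.67$. Part (a) thus shows that the constant in its last term must be increased. Since $\lambda$ is arbitrary, part (b) shows that no constant suffices without the absolute value.

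\subsection{Sample Complexity of Identification}

Now suppose that the labels come from a matrix $K^*\in\K_{\lambda,\gamma}$ through a differentiable link $f:[-\gamma,\gamma]\to(0,1)$, so that $\mathbb P(y=-1\mid t)=f(\langle M_t,K^*\rangle)$. Take the logarithmic loss, $\ell(-1,w)=-\log f(w)$ and $\ell(1,w)=-\log(1-f(w))$, for which $K^*$ minimizes $R$. Assume that this loss is $L$-Lipschitz on $[-\gamma,\gamma]$, and extend it continuously by constants outside. Assume also that $C_f:=\inf_{|w|\le\gamma}|f'(w)|>0$ and that $\|x_i\|\le1$ for all $i$.

\begin{corollary}\label{cor:id}
Let $K^*$ and $\hK$ have ranks $d$ and $d'$ with $n>d+d'+1$, and suppose that $X^T(\hK-K^*)X\mathbf 1=0$, as is the case for centered features. Put $C_{d,d'}=1+\frac{n-1}{n-d-d'-1}$. Then
\[
\frac{n\,\sigma_{\min}(XX^T)^2}{|\T|}\,\|\hK-K^*\|_F^2\le\frac{C_{d,d'}}{8C_f^2}\big(R(\hK)-R(K^*)\big),
\]
where $\sigma_{\min}$ is the least eigenvalue. In particular, on the event \eqref{eq:main} the left side is at most
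\[
\frac{LC_{d,d'}}{2C_f^2}\left(\sqrt{\frac{140\lambda^2\sigma^2\log p}{m}}+\sqrt{\frac{\gamma^2\log(2/\delta)}{2m}}\right).
\]
\end{corollary}

This is \cite[Theorem 2.7]{JMN} with smaller numerical constants, except that the confidence term printed there carries the factor $L$ twice.

\section{Supplementary Materials: Proofs of the Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We quote three scalar facts \cite[Chapter 26]{SSBD}, all of which are also used in \cite{JMN}. Here $z_1,\dots,z_m$ are i.i.d.\ on a finite set, and $\varepsilon_1,\dots,\varepsilon_m$ are independent uniform signs, independent of the $z_s$.
\begin{itemize}
\item \emph{Bounded differences.} If changing one argument changes $F(z_1,\dots,z_m)$ by at most $2b/m$, then $F\le\E F+\sqrt{2b^2\log(1/\delta)/m}$ with probability at least $1-\delta$.
\item \emph{Symmetrization.} For a uniformly bounded class of real functions $g$,
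\[
\E\sup_g\Big(\E g(z_1)-\frac1m\sum_sg(z_s)\Big)\le\frac2m\,\E\sup_g\sum_s\varepsilon_sg(z_s).
\]
\item \emph{Contraction.} For bounded $B\subset\R^m$ and $L$-Lipschitz functions $\phi_s:\R\to\R$,
\[
\E\sup_{w\in B}\sum_s\varepsilon_s\phi_s(w_s)\le L\,\E\sup_{w\in B}\sum_s\varepsilon_sw_s .
\]
\end{itemize}

Let $p\ge2$, and put $q=\lceil\log p\rceil$ and $r=\sqrt{q/m}$. Take $b=2L\gamma$ for the first claim of the theorem and $b=\beta$ for the second. We show that with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
R(\hK)-R(K^*)\le5aL\lambda\,p^{1/(2q)}\sigma r+\sqrt{2b^2\log(1/\delta)/m}.
\end{equation}
This suffices. Indeed, $\theta=(\log p)/q$ lies in $[\frac12,1]$, where $e^\theta/\theta\le2\sqrt e<3.3$, so
\[
(5a)^2\,q\,p^{1/q}=675\,(e^\theta/\theta)\log p\le16\cdot140\log p .
\]

\medskip\noindent{\bf Small samples: $r>\sigma/2$.} By Lemma~\ref{lem:triplet}, every feasible $K$ satisfies
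\[
R(K)-R(K^*)\le L\,\E|\langle M_t,K\rangle|+L\,\E|\langle M_t,K^*\rangle|\le2aL\lambda\sigma^2\le4aL\lambda\sigma r,
\]
so \eqref{eq:goal} holds with probability one.

\medskip\noindent{\bf Large samples: $r\le\sigma/2$.} Since $\hR(\hK)\le\hR(K^*)$, the excess risk is at most
\[
F:=\sup_K\big(R(K)-\hR(K)\big)+\hR(K^*)-R(K^*).
\]
Changing one observation changes $\hR(K^*)-\hR(K)$ by at most $2b/m$ for every feasible $K$, and hence changes $F$ by at most $2b/m$. The difference $\hR(K^*)-R(K^*)$ has mean zero. Symmetrization, followed by contraction conditionally on the sample, therefore gives
\begin{equation}\label{eq:rad}
\E F\le\frac{2L}m\,\E\sup_K\Big\langle\sum_s\varepsilon_sM_{t_s},K\Big\rangle\le\frac{2L\lambda}m\,\E\Big\|\sum_s\varepsilon_sM_{t_s}\Big\| .
\end{equation}
By Lemma~\ref{lem:triplet}, we may apply Lemma~\ref{lem:sum} to $Z_s=\varepsilon_sM_{t_s}/a$. Thus
\[
\E F\le2aL\lambda\,p^{1/(2q)}(2\sigma r+r^2)\le5aL\lambda\,p^{1/(2q)}\sigma r,
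\]
and bounded differences gives \eqref{eq:goal}.

\medskip
In the degenerate case $p=1$, the set $\K_{\lambda,\gamma}$ is an interval $[0,\kappa]$ with $\kappa|M_t|\le\gamma$ for all $t$. Then $|\ell_K-\ell_{K^*}|\le L\gamma$, so we may take $b=L\gamma$. The first inequality in \eqref{eq:rad} holds for all $m$, and by symmetry it gives $\E F\le\frac{L\kappa}m\E|\sum_s\varepsilon_sM_{t_s}|\le L\gamma/\sqrt m$. Now \eqref{eq:main} follows from $1+\sqrt{2\log(1/\delta)}\le\sqrt{8\log(2/\delta)}$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Put $W=\sum_sZ_s$ and $\rho=2\sigma\sqrt{mq}+q$. Give the $\R^p$-valued functions of $(Z_1,\dots,Z_m)$ the inner product $(u,v)=\E\,u^Tv$, with norm $\|u\|_2$. Let $\mathcal H$ be the span of the functions that depend on at most $q$ of the $Z_s$.

Let $E_s$ denote averaging over $Z_s$ alone, and let $D_s=I-E_s$. These are commuting orthogonal projections. Expanding $I=\prod_s(D_s+E_s)$ therefore splits any $u$ into orthogonal components
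\[
u_A=\prod_{s\in A}D_s\prod_{s\notin A}E_s\,u,\qquad A\subseteq\{1,\dots,m\}.
\]
Fix $u\in\mathcal H$ with $\|u\|_2=1$. Since $D_s$ annihilates functions that do not depend on $Z_s$, we have $u_A=0$ for $|A|>q$. Hence
\[
\sum_s\|D_su\|_2^2=\sum_A|A|\,\|u_A\|_2^2\le q .
\]
The vector $E_su$ is independent of $Z_s$, so $(E_su,Z_sE_su)=0$ and $\|Z_sE_su\|_2\le\sigma\|E_su\|_2\le\sigma$. Substituting $u=E_su+D_su$ in the $s$th term and using Cauchy--Schwarz,
\begin{align*}
|(u,Wu)|&=\Big|\sum_s\big(2(D_su,Z_sE_su)+(D_su,Z_sD_su)\big)\Big|\\
&\le2\sigma\sum_s\|D_su\|_2+\sum_s\|D_su\|_2^2\ \le\ \rho .
\end{align*}
The bilinear form $(u,Wv)$ is symmetric, so its norm on $\mathcal H$ equals that of its quadratic form. That is, $|(u,Wv)|\le\rho\|u\|_2\|v\|_2$ for all $u,v\in\mathcal H$.

For a standard basis vector $e$, the functions $e,We,\dots,W^qe$ all lie in $\mathcal H$. Thus for $1\le k\le q$,
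\[
\|W^ke\|_2^2=(W^ke,W\,W^{k-1}e)\le\rho\,\|W^ke\|_2\,\|W^{k-1}e\|_2,
\]
and by induction $\|W^qe\|_2\le\rho^q$. Summing the squares over the $p$ basis vectors and using Jensen's inequality,
\[
(\E\|W\|)^{2q}\le\E\|W^q\|^2\le\E\|W^q\|_F^2\le p\rho^{2q}.
\]
This proves the lemma and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let $w_1,w_2,w_3$ be the values of $\langle M_t,K\rangle$ at the triplets $(1,2,3)$, $(2,1,3)$, $(3,1,2)$. The psd matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has $w=(1,1,0)$, and $\mathrm{diag}(0,c)$ has $w=(-c,-c,0)$. Let $y=1$ with probability $1/5$ on the first two triplets and $1/2$ on the third. Then $R(K)=1+(w_1+w_2)/5$.

Take $m=6N+2$. Consider the event that each of the first two triplets appears $N+1$ times with label $1$, and that each of the other four possible observations appears $N$ times. By Stirling's formula its probability is
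\[
\frac{(6N+2)!}{(N+1)!^2\,N!^4}\Big(\frac1{15}\Big)^{2N+2}\Big(\frac4{15}\Big)^{2N}\Big(\frac16\Big)^{2N}=\Big(\frac45\Big)^{4N+o(N)},
\]
which exceeds $(4/5)^m$ for large $N$. On this event $\hR(K)=1-(w_1+w_2)/m$, so under either constraint every empirical minimizer has $w_1=w_2=1$. Its risk exceeds that of $\mathrm{diag}(0,c)$ by $2(1+c)/5$. The choice $c=1$ is feasible in (a), and $c=\lambda$ is feasible in (b). \qed

\subsection{Proof of Corollary~\ref{cor:id}}

Let $\Delta=\hK-K^*$, and let $G=X^T\Delta X$ have diagonal $g$ and trace $\tau$. Put $H_{ij}=g_i+g_j-2G_{ij}$, so that $H_{ii}=0$ and $\langle M_t,\Delta\rangle=H_{ij}-H_{ik}$. Since $G\mathbf 1=0$,
\[
\sum_jH_{ij}=ng_i+\tau,\qquad \|H\|_F^2=4\|G\|_F^2+2n\|g\|^2+2\tau^2 .
\]
Summing the squared pairwise differences of the $n-1$ off-diagonal entries in each row gives
\begin{align*}
\sum_{t\in\T}\langle M_t,\Delta\rangle^2&=(n-1)\|H\|_F^2-\sum_i(ng_i+\tau)^2\\
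&=4\big((n-1)\|G\|_F^2-\tau^2\big)+(n-2)\big(n\|g\|^2-\tau^2\big).
\end{align*}
By Cauchy--Schwarz, $\tau^2\le n\|g\|^2$. Likewise $\tau^2\le(d+d')\|G\|_F^2$, because $G$ has at most $d+d'$ nonzero eigenvalues. The sum is therefore at least $4(n-1-d-d')\|G\|_F^2$.

The excess risk is the average over $t$ of the Kullback--Leibler divergence between the label distributions under $K^*$ and $\hK$. Pinsker's inequality for Bernoulli laws, $KL(\mu\,\|\,\nu)\ge2(\mu-\nu)^2$, and the mean value theorem give
\[
R(\hK)-R(K^*)\ge\frac{2C_f^2}{|\T|}\sum_{t\in\T}\langle M_t,\Delta\rangle^2\ge\frac{8C_f^2(n-1-d-d')}{|\T|}\,\|G\|_F^2 .
\]
Finally, $\|G\|_F\ge\sigma_{\min}(XX^T)\|\Delta\|_F$ and $(n-1-d-d')\,C_{d,d'}=2(n-1)-d-d'\ge n$. \qed

\end{document}
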